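\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathrm I\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Box constrained $\ell_1$ in random linear systems:\\ the finite dimensional law of the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic \cite{Sfin} computed, in every dimension, the probability that box constrained $\ell_1$ minimization recovers a given vector from Gaussian equations. We determine the whole distribution of the vector that the program returns. For every signal in $[0,1]^n$ and every number $m<n$ of equations, the solution and its dual certificate have an explicit algebraic density on the event of failure. The failure probability is the total mass of this density. A second exact formula covers noisy equations. Below the phase transition, and in the noisy case, we deduce central limit theorems for the squared error and the number of wrong bits, and we show that any $o(n)$ entries of the solution are asymptotically independent in total variation. Inside the transition zone we find the limit law of the number of entries sent to a wrong endpoint. There, a failed recovery of a sparse binary vector leaves $n^{7/8+o(1)}$ wrong bits after rounding.

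\medskip\noindent{\bf Index Terms: exact distributions; binary/box $\ell_1$; random linear systems; transition zone.}

\section{Introduction}

An under-determined linear system can often be solved when its solution is known to be structured. The structure considered here is that all entries lie in $[0,1]$, typically with many of them at the two ends. Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, fix $x\in[0,1]^n$, and put $y=Ax$. One estimates $x$ by a solution $\hat x$ of
\begin{equation}\label{lp}
\min\ \|z\|_1\quad\text{subject to}\quad Az=y,\quad z\in[0,1]^n .
\end{equation}
As in \cite{Sfin}, this program is called the binary $\ell_1$ when $x\in\{0,1\}^n$, and the box $\ell_1$ in general. If instead $y=Ax+\sigma\epsilon$, with $\epsilon$ an independent standard normal vector, one solves
\begin{equation}\label{noisy}
\min\ \tfrac12\|y-Az\|^2+\lambda\|z\|_1\quad\text{subject to}\quad z\in[0,1]^n .
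\end{equation}
For $\lambda=0$ this is the box relaxation detector.

Two lines of earlier work are relevant. The first concerns the number $p_{err}=\Prb(\hat x\ne x)$ for \eqref{lp}. Its phase transition was located in \cite{Sisit,Sasym}, see also \cite{DT,KKLP}, and \cite{Sasym} gives its exponential rates. The closest work to ours is \cite{Sfin}, whose Theorems 2 and 4 express $p_{err}$ exactly through internal and external angles. The theory of conic intrinsic volumes shows that the transition has width $O(\sqrt n)$ \cite{ALMT,MT} and a Gaussian profile \cite{GNP}. Recent additions to that theory include further central limit theorems \cite{Kab}, log-concavity \cite{FW}, and angle formulas for random sections of polytopes \cite{Sch}.

The second line describes $\hat x$ itself, but approximately. Message passing \cite{BM} and Gaussian comparison \cite{Slasso,TAH} give laws of large numbers in terms of a scalar denoising problem. There are concentration bounds \cite{MM} and normal limits for debiased coordinates \cite{BZ}. For the box relaxation, \cite{TXH} finds the limiting bit error rate and the asymptotic independence of a fixed number of errors, and \cite{HL} proves a Poisson limit when the noise is small.

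This paper gives a description of $\hat x$ that is exact, as the one of $p_{err}$ in \cite{Sfin} is. Theorem \ref{exact} shows that on $\{\hat x\neq x\}$ the error $w=\hat x-x$ and the dual certificate $v$ have the density
\[
\frac{\Gamma(\frac{m+1}2)\Gamma(\frac{n-m+1}2)}{\pi^{n/2}}\;
\frac{m\|w_{F^c}\|^2+(\one^Tw_F)^2}{\|w\|^{m+1}\,\|v\|^{n-m+1}}\;\delta(w^Tv),
\]
where $F$ is the set of fractional entries of $\hat x$. Theorem \ref{exactnoisy} gives the law of the solution of \eqref{noisy}. Both formulas can be written as two-parameter mixtures of conditioned product measures. This yields Gaussian fluctuations and the independence of $o(n)$ entries (Theorems \ref{below} and \ref{noisyclt}), and the size of the error in the transition zone (Theorem \ref{zone}). To our knowledge these results are new, except for the limit of $p_{err}$ in Theorem \ref{zone}, which is an instance of \cite{GNP}.

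Several ideas come from elsewhere. Summing over faces and passing to Gaussian coordinates follows the plan of \cite{Sfin}. The joint density of an estimator and its subgradient was used by Zhou \cite{Zhou} for a fixed design with random noise. Section \ref{secdet} is a Kac--Rice computation; see \cite{AMS} for asymptotic uses of that method in convex estimation. The Fourier approach to conditioned sums is classical \cite{Holst}, and the statement about $o(n)$ entries is modelled on \cite{DF}.

Section \ref{seclp} treats \eqref{lp} and Section \ref{secnoisy} treats \eqref{noisy}. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For a nonconstant affine function $\ell$, the measure $\delta(\ell(g))\,dg$ is surface measure on $\{\ell=0\}$ divided by $\|\nabla\ell\|$. For a piecewise affine function this definition is applied on each open piece. The positive constants $c,C$ do not depend on $n$.

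\section{Binary and box $\ell_1$}\label{seclp}

Let $1\le m\le n-1$. A \emph{pattern} is a pair $(F,b)$ with $F\subset\{1,\dots,n\}$ and $b\in\{0,1\}^{F^c}$. For $\lambda\ge0$ let $\Omega_\lambda(F,b)$ be the set of pairs $(z,v)$ such that
\[
0<z_j<1,\ v_j=\lambda\quad(j\in F),\qquad
z_j=0,\ v_j<\lambda\quad(b_j=0),\qquad
z_j=1,\ v_j>\lambda\quad(b_j=1).
\]
We parametrize this set by $(z_F,v_{F^c})\in\R^n$, and always write $w=z-x$. A pattern with $|F|=m$ has a basic solution $z$ and a dual vector $v$, defined by
\begin{equation}\label{basic}
z_{F^c}=b,\qquad Az=y,\qquad v=A^TA_F^{-T}\one .
\end{equation}

\begin{theorem}[Failure in terms of patterns]\label{char}
Almost surely \eqref{lp} has a unique solution $\hat x$, and $\hat x\ne x$ if and only if some pattern with $|F|=m$ and $b\ne x_{F^c}$ has $(z,v)\in\Omega_1(F,b)$. That pattern is then unique, and $\hat x=z$. We denote its dual vector by $\hat v$.
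\end{theorem}

\begin{proof}
Almost surely, for all patterns with $|F|=m$, the matrix $A_F$ is invertible and $v_j\ne1$ for $j\notin F$. If $b\ne x_{F^c}$, then $z_F$ has a density, so almost surely none of its entries is $0$ or $1$. For every feasible $z'$,
\[
\one^Tz'-\one^Tz=\sum_{j\notin F}(1-v_j)(z'_j-b_j).
\]
Hence $z$ is the unique solution whenever $(z,v)$ lies in the closure of $\Omega_1(F,b)$. Such a pattern exists, because a feasible bounded linear program has an optimal basis. If $b=x_{F^c}$, then $z=x$. Otherwise $z\ne x$, $(z,v)\in\Omega_1(F,b)$, and $F$ is the set of fractional entries of $z$.
\end{proof}

It therefore suffices to find the joint law of $(z_F,v_{F^c})$ for one pattern with $\rho_0=\|w_{F^c}\|>0$. Put $T=A_F^{-1}A_{F^c}$, so that $w_F=-Tw_{F^c}$ and $v_{F^c}=T^T\one$. The law of $T$ is invariant under orthogonal maps on either side. We may thus use orthonormal bases of $\R^F$ and $\R^{F^c}$ whose first vectors are $\one/\sqrt m$ and $w_{F^c}/\rho_0$. In these bases let $(s,p)$ be the first column of $T$ and $(s,q)$ its first row, with $s\in\R$. Then
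\begin{equation}\label{spq}
w_F=-\rho_0\,(s,p),\qquad v_{F^c}=\sqrt m\,(s,q).
\end{equation}

\subsection{The primal part}

Let $G$ consist of $A_F$ and the first column of $A_{F^c}$, in the new bases. It is a standard normal $m\times(m+1)$ matrix. Its kernel is a uniformly distributed line, spanned by $(-s,-p,1)$. So $(s,p)$ has the multivariate Cauchy density
\begin{equation}\label{primal}
\Gamma(\tfrac{m+1}2)\,\pi^{-(m+1)/2}\,(1+s^2+\|p\|^2)^{-(m+1)/2}.
\end{equation}

\subsection{The dual part}

Let $u=A_F^{-T}e_1$, so that $G^Tu=(e_1,s)$. Given $G$, the vector $q$ is $N(0,\|u\|^2I_{n-m-1})$. Write $G=M^{1/2}O$, where $M=GG^T$ and $O$ has orthonormal rows. The law of $G$ is invariant under orthogonal maps on the right, so $M$ and $O$ are independent. The vectors $(s,p)$ and $h=M^{1/2}u=O(e_1,s)$ are functions of $O$, and $\|h\|^2=1+s^2$.

For fixed $h$, the ratio $\|h\|^2/(h^TM^{-1}h)$ has the law of $1/(M^{-1})_{11}$. This is the squared distance in $\R^{m+1}$ from one row of $G$ to the span of the other $m-1$ rows, so it is $\chi^2_2$. Thus, given $(s,p)$, we have $\|u\|^2\sim(1+s^2)/\chi^2_2$. Integrating the normal density of $q$ against this law gives its conditional density
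\begin{equation}\label{dual}
\Gamma(\tfrac{n-m+1}2)\,\pi^{-(n-m-1)/2}\,\frac{1+s^2}{(1+s^2+\|q\|^2)^{(n-m+1)/2}} .
\end{equation}
This does not involve $p$. Primal and dual feasibility are therefore independent given the single Cauchy variable $s$. Their conditional probabilities play the roles of the internal and external angles of \cite{Sfin}.

To return to $(z_F,v_{F^c})$, write $v_{F^c}=\sqrt m\,(s',q)$ and multiply the product of \eqref{primal} and \eqref{dual} by $\delta(s'-s)$. By \eqref{spq},
\begin{gather*}
w^Tv=\sqrt m\,\rho_0(s'-s),\qquad dz_F\,dv_{F^c}=\rho_0^m\,m^{(n-m)/2}\,ds\,dp\,ds'\,dq,\\
\|w\|^2=\rho_0^2(1+s^2+\|p\|^2),\qquad \|v\|^2=m(1+s'^2+\|q\|^2),\qquad (\one^Tw_F)^2=m\rho_0^2s^2 .
\end{gather*}
With $c_{m,n}=\Gamma(\frac{m+1}2)\Gamma(\frac{n-m+1}2)\pi^{-n/2}$, the law of $(z_F,v_{F^c})$ is therefore
\begin{equation}\label{onepattern}
c_{m,n}\,\frac{m\|w_{F^c}\|^2+(\one^Tw_F)^2}{\|w\|^{m+1}\|v\|^{n-m+1}}\;\delta(w^Tv)\,dz_F\,dv_{F^c}.
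\end{equation}
If $b=x_{F^c}$, then $w^Tv=\one^Tw_F$ and the numerator vanishes on $\{w^Tv=0\}$. Such patterns contribute zero to the sums below.

\subsection{Gaussian coordinates}

Let $g\in\R^n$ be standard normal. For $a>0$ and $t\ge0$ define
\begin{equation}\label{scalar}
\begin{gathered}
Z_j=\min\Big\{1,\max\Big\{0,\ x_j+\frac{g_j-t}{a}\Big\}\Big\},\qquad W_j=a(Z_j-x_j),\qquad D_j=\ind{0<Z_j<1},\\
H_j=W_j(g_j-W_j),\qquad S_j=D_jW_j,\qquad Q_j=(1-D_j)W_j^2,\qquad L_j=W_j^2 .
\end{gathered}
\end{equation}
Let $D,H,S,Q,L$ be the sums over $j$. Apply the identity
\begin{equation}\label{gamma}
\Gamma(\tfrac{k+1}2)\,\rho^{-(k+1)}=2^{-(k-1)/2}\int_0^\infty a^ke^{-a^2\rho^2/2}\,da
\end{equation}
to both norms in \eqref{onepattern}. On $\{w^Tv=0\}$ it gives
\[
\frac{c_{m,n}}{\|w\|^{m+1}\|v\|^{n-m+1}}=\frac{2}{(2\pi)^{n/2}}\int_0^\infty\!\!\int_0^\infty a^mt^{n-m}e^{-\|aw+tv\|^2/2}\,da\,dt .
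\]
For fixed $a,t$ substitute $g=aw+tv$, so that $dg=a^mt^{n-m}dz_F\,dv_{F^c}$. Since $x+(g-t\one)/a=z+t(v-\one)/a$, this maps $\Omega_1(F,b)$ onto the open cell on which $Z$ has the pattern $(F,b)$. On that cell $Z=z$, $W=aw$ and $H=at\,w^Tv$. The numerator in \eqref{onepattern} becomes $(mQ+S^2)/a^2$, and $\delta(w^Tv)=at\,\delta(H)$. Summing over patterns with Theorem \ref{char}, we have proved the following.

\begin{theorem}[Exact law of the binary and box $\ell_1$ solution]\label{exact}
Let $1\le m\le n-1$ and $x\in[0,1]^n$. For every measurable $f\ge0$,
\begin{align}
\E[f(\hat x,\hat v);\,\hat x\ne x]
&=c_{m,n}\sum_{(F,b):\,|F|=m}\ \int_{\Omega_1(F,b)}f(z,v)\,
\frac{m\|w_{F^c}\|^2+(\one^Tw_F)^2}{\|w\|^{m+1}\|v\|^{n-m+1}}\,\delta(w^Tv)\,dz_F\,dv_{F^c}\label{law1}\\
&=\int_0^\infty\!\!\int_0^\infty\frac{2t}a\;
\E\Big[f\Big(Z,\frac{g-W}t\Big)(mQ+S^2)\,\ind{D=m}\,\delta(H)\Big]\,da\,dt .\label{law2}
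\end{align}
The choice $f=1$ gives $p_{err}$, and the remaining mass is the atom at $\hat x=x$.
\end{theorem}

The pair $(\hat x,\hat v)$ depends only on the null space of $A$. So the theorem holds whenever that space is uniformly distributed in the Grassmannian, which is the generality of \cite{Sfin}.

\subsection{Explicit results -- binary $\ell_1$}

Define
\[
N(z)=\#\{j: z_j\in\{0,1\},\ z_j\ne x_j\},\qquad B(z)=\#\{j:|z_j-x_j|>1/2\}.
\]
Thus $N$ counts the entries sent to a wrong endpoint, and for binary $x$, $B$ counts the wrong bits after rounding. By Theorem \ref{char}, $\hat x\ne x$ exactly when $N(\hat x)\geq1$.

Let $x$ be binary with $k$ ones. The expectation of $\zeta_0^{D_j}\zeta_1^{B_j}\zeta_2^{N_j}e^{i\omega H_j+pS_j+qQ_j}$, where $B_j$ and $N_j$ are the summands of $B(Z)$ and $N(Z)$, equals
\[
\psi_\pm=\Phi(\pm t)+\zeta_0\int_0^a\zeta_1^{\ind{u>a/2}}e^{\pm(p+i\omega t)u}\phi(u\pm t)\,du
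+\zeta_1\zeta_2e^{qa^2}\int_{\pm t}^\infty e^{i\omega au}\phi(u+a)\,du .
\]
The upper sign is for $x_j=0$ and the lower one for $x_j=1$. Both integrals are combinations of error functions. For $m\ge2$, \eqref{law2} gives the joint generating function
\[
\E[\zeta_1^{B(\hat x)}\zeta_2^{N(\hat x)};\,\hat x\ne x]
=\int_0^\infty\!\!\int_0^\infty\frac t{\pi a}\int_{\R}[\zeta_0^m]\,(m\partial_q+\partial_p^2)\big(\psi_+^{n-k}\psi_-^k\big)\Big|_{p=q=0}\,d\omega\,da\,dt ,
\]
where $[\zeta_0^m]$ extracts a coefficient. Fourier inversion is valid because every term contains at least two transforms of bounded integrable functions.

As a check, take $n=2$, $m=1$ and $x=(1,0)$. Only $\hat x=(0,z_2)$ contributes to \eqref{law1}, with density $1/(\pi(1+z_2^2))$ on $(0,1)$. The total mass is $1/4$, which is the probability that a random line meets a planar cone of angle $\pi/4$.

\subsection{Asymptotics}\label{secasym}

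Assume from now on that $m/n\to\alpha>0$, and that the empirical distribution of the entries of $x$ converges weakly to a law $\mu$ with $\mu(\{0\})<1$. A bar denotes expectation over $g$. Brackets denote the limit per coordinate, for instance $\av D=\lim\bar D/n$. These are smooth functions of $(a,t)$, and the convergence is locally $C^1$.

Gaussian integration by parts gives $\E g_jW_j=\E D_j$. Also $\partial_tW_j=-D_j$ and $a\partial_aW_j=(1-D_j)W_j$, and $g_j=W_j+t$ when $D_j=1$. Hence
\begin{equation}\label{ident}
\bar D=\bar L+\bar H,\quad \partial_t\bar L=-2\bar S,\quad a\partial_a\bar L=2\bar Q,\quad
\partial_t\bar H=\bar S-t\bar D,\quad a\partial_a\bar H=\bar H-t\bar S-\bar Q .
\end{equation}
We also allow $a=\infty$. Then $W_j$ is $\max(g_j-t,0)$, $\min(g_j-t,0)$ or $g_j-t$, according as $x_j$ is $0$, $1$ or fractional. Moreover $D_j=\ind{W_j\ne0}$, $S_j=W_j$ and $H_j=tW_j$. The phase transition of \cite{Sisit,Sasym} is at
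\[
\alpha_w=\min_{t\ge0}\av L(\infty,t).
\]

\subsubsection{A local limit lemma}

\begin{lemma}\label{llt}
Let $a,t$ depend on $n$, with $a\ge c$, $c\le t\le C$ and $\Var D\ge cn$. Let $Y=\sum_jY_j$, where $Y_j$ is a centred function of $g_j$ with values in a fixed Euclidean space and $\E\|Y_j\|^2\le C/n$. Let $U\in[0,1]$ be a function of $g_J$, where $|J|=o(n)$, with $\E U\to\upsilon$. Suppose that
\[
\Big(\frac{(D-\bar D,\,H-\bar H)}{\sqrt n},\,Y\Big)\Rightarrow(\xi,\eta),\qquad \frac{(m-\bar D,\,-\bar H)}{\sqrt n}\to\xi^0,
\]
where $(\xi,\eta)$ is Gaussian. Then $\xi$ has a density $p_\xi$, and for every bounded continuous $f$,
\[
n\,\E[Uf(Y)\,\ind{D=m}\,\delta(H)]\to\upsilon\,p_\xi(\xi^0)\,\E[f(\eta)\mid\xi=\xi^0].
\]
\end{lemma}

\begin{proof}
By L\'evy's continuity theorem it suffices to take $f(Y)=e^{i\theta^TY}$ with $\theta$ fixed. For a real random variable $X$ with an independent copy $X'$, put
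\[
\Delta(X)=1-|\E e^{iX}|^2=\E(1-\cos(X-X')).
\]
Then $\Delta(X)\le\min(1,\Var X)$ and $\Delta(X\pm\tilde X)\le2\Delta(X)+2\Delta(\tilde X)$ for any $\tilde X$.

Let $\omega\in[-\pi,\pi]\times\R$ and $X_j=\omega_1D_j+\omega_2H_j$. On $\{D_j=1\}$ we have $H_j=tW_j$, and there $W_j$ has density at least $c$ on an interval of length $c$. So $\Delta(X_j)\ge c\min(\omega_2^2,1)$. Since $|W_j|\le|g_j-t|$, we have $\Var H_j\le C$. Therefore
\[
2(1-\cos\omega_1)\Var D_j=\Delta(\omega_1D_j)\le2\Delta(X_j)+C\min(\omega_2^2,1)\le C\Delta(X_j).
\]
Finally, $\Delta(X_j+\theta^TY_j)\ge\frac12\Delta(X_j)-C/n$. For any set $I$ of $n-o(n)$ indices these bounds give
\begin{equation}\label{dom}
\prod_{j\in I}\big|\E e^{i(X_j+\theta^TY_j)}\big|\le C\exp\{-cn(\omega_1^2+\min(\omega_2^2,1))\}.
\end{equation}
With $\theta=0$ this shows that $\xi$ is nondegenerate.

Consider the function $h\mapsto\E[Uf(Y)\ind{D=m}\delta(H-h)]$ and its Fourier transform $\Psi(\omega_2)$. On $\{D=m\}$, the number $m'$ of indices $j\notin J$ with $D_j=1$ is determined by $g_J$ and is at least $2$. Given $g_J$ and the cell, the function is thus a convolution of two bounded integrable functions and a finite measure. So it is continuous.

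To bound $\Psi$, condition on $g_J$, insert the factor $\binom{m'}2^{-1}\sum_{j<l,\ j,l\notin J}D_jD_l=1$, and write $\ind{D=m}$ as an integral over $\omega_1$. For $|\omega_2|\ge1$, \eqref{dom} yields
\[
|\Psi(\omega_2)|\le Ce^{-cn}\sum_{j<l}|\Psi_j(\omega_2)\Psi_l(\omega_2)|,\qquad
\Psi_j(\omega_2)=\E[D_je^{i(\omega_2H_j+\theta^TY_j)}].
\]
By Plancherel's theorem $\|\Psi_j\|_2\le C$, so $\int_{|\omega_2|\ge1}|\Psi|\le Cn^2e^{-cn}$. Fourier inversion now gives
\[
n\,\E[Uf(Y)\ind{D=m}\delta(H)]=\frac n{4\pi^2}\int_{[-\pi,\pi]\times[-1,1]}\E\big[Ue^{i(\theta^TY+\omega_1(D-m)+\omega_2H)}\big]\,d\omega+o(1).
\]
Replace $\omega$ by $\omega/\sqrt n$. The indices in $J$ contribute $o_P(1)$ to the centred and scaled sums, so the integrand tends to $\upsilon\,\E e^{i\theta^T\eta+i\omega^T(\xi-\xi^0)}$. By \eqref{dom} with $I=J^c$, dominated convergence applies. The limit is the stated one.
\end{proof}

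\subsubsection{Below the phase transition}

Let $\alpha<\alpha_w$. The two constraints in \eqref{law2} lead to the equations
\begin{equation}\label{se}
\av D=\alpha,\qquad\av H=0 .
\end{equation}
These have a solution $(a_*,t_*)\in(0,\infty)^2$. Indeed, for each $t\ge0$ the function $\av L$ increases strictly in $a$, from $0$ to a limit larger than $\alpha$. So $\av L=\alpha$ defines a continuous curve $a(t)$. At $t=0$ we have $H_j\ge0$ and $\av H>0$. As $t\to\infty$ with $a$ fixed, $\av L\to a^2\int x^2d\mu$. Hence $a(t)$ stays bounded, $\av D\to0$, and $\av H=\av D-\alpha$ becomes negative along the curve.

Let $\mathcal J$ be the Jacobian matrix of $(\av D,\av H)$ in $(a,t)$ at this solution. By \eqref{ident},
\begin{equation}\label{jac}
|\det\mathcal J|=\frac{2t_*}{a_*}\big(\alpha\av Q+\av S^2\big)>0 .
\end{equation}
This is the limit of the weight in \eqref{law2}, divided by $n^2$. By the inverse function theorem, for large $n$ there are $(a_n,t_n)\to(a_*,t_*)$ at which $\bar D=m$ and $\bar H=0$. Let $Z^*$ be the vector $Z$ at $(a_n,t_n)$. Its entries are independent.

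\begin{theorem}[Fluctuations and independence]\label{below}
Let $0<\alpha<\alpha_w$.

(i) Let $\varphi:[0,1]^2\to\R$ be bounded, measurable, and continuous in its first argument. Put $\av\varphi=\int\E\varphi(x,Z)\,d\mu(x)$, and define $\gamma\in\R^2$ by $\nabla\av\varphi=\gamma_1\nabla\av D+\gamma_2\nabla\av H$ at $(a_*,t_*)$. Then
\[
\frac1{\sqrt n}\sum_{j=1}^n\big(\varphi(x_j,\hat x_j)-\E\varphi(x_j,Z_j^*)\big)\Rightarrow N(0,\tau^2),\qquad
\tau^2=\int\Var\big(\varphi(x_1,Z_1)-\gamma_1D_1-\gamma_2H_1\big)\,d\mu(x_1),
\]
with the variance evaluated at $(a_*,t_*)$.

(ii) For any deterministic index sets $J$ with $|J|=o(n)$, the total variation distance between the laws of $\hat x_J$ and $Z_J^*$ tends to zero.
\end{theorem}

Part (i) covers $\|\hat x-x\|^2$ and, for binary $x$, both $B(\hat x)$ and $N(\hat x)$. Part (ii) fails for the full vector, since $\hat x$ has exactly $m$ fractional entries whenever $\hat x\ne x$.

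\begin{proof}
Let $T_n(z)$ be the normalized sum in (i), with $z$ in place of $\hat x$. Let $f\ge0$ be bounded and continuous, and let $\mathcal B_n$ be Borel sets with $\Prb(Z_J^*\in\mathcal B_n)\to\upsilon$. We show that
\begin{equation}\label{fatou}
\liminf\E[f(T_n(\hat x));\ \hat x_J\in\mathcal B_n,\ \hat x\ne x]\ge\upsilon\,\E f(\tau g_0),\qquad g_0\sim N(0,1).
\end{equation}

In \eqref{law2} put $(a,t)=(a_n,t_n)+u/\sqrt n$, so that $da\,dt=du/n$, and fix $u\in\R^2$. The variable $Z_j$ has atoms of mass $\Phi(t-ax_j)$ and $\bar\Phi(t+a(1-x_j))$, and density $a\phi(t+a(z-x_j))$ on $(0,1)$. These are smooth and positive. So the squared Hellinger distance between $Z_J$ and $Z^*_J$ is $O(|J|/n)$, and $U=\ind{Z_J\in\mathcal B_n}$ satisfies $\E U\to\upsilon$.

Take $Y=(T_n(Z)-\E T_n(Z),\ (Q-\bar Q)/n,\ (S-\bar S)/n)$. By Lyapunov's theorem the hypotheses of Lemma \ref{llt} hold, with $\eta=(\eta_1,0,0)$ and $\xi^0=-\mathcal Ju$. Moreover $\E T_n(Z)\to\gamma^T\mathcal Ju=-\gamma^T\xi^0$. The product $f(T_n(Z))\cdot2t(mQ+S^2)/(an^2)$ is a continuous function of $Y$, nonnegative on its range, and this function converges locally uniformly. By Lemma \ref{llt} and \eqref{jac}, the lower limit of the integrand in $u$ is at least
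\[
\upsilon\,|\det\mathcal J|\;p_\xi(-\mathcal Ju)\;\E[f(\eta_1-\gamma^T\xi)\mid\xi=-\mathcal Ju].
\]
This integrates to $\upsilon\,\E f(\eta_1-\gamma^T\xi)$, and $\eta_1-\gamma^T\xi\sim N(0,\tau^2)$. Fatou's lemma gives \eqref{fatou}.

For (i), impose no condition on $\hat x_J$ and apply \eqref{fatou} to $f$ and to $\|f\|_\infty-f$. For (ii), take $f=1$. Passing to subsequences, we get $\limsup(\Prb(Z_J^*\in\mathcal B_n)-\Prb(\hat x_J\in\mathcal B_n))\le0$ for every sequence of Borel sets. This is convergence in total variation.
\end{proof}

\subsubsection{The transition zone}

Assume now that $\mu(\{1\})<\mu(\{0\})<1$, and that the fractional entries of $x$ lie in $[\ell_0,1-\ell_0]$ for a fixed $\ell_0>0$. The function $\av L(\infty,t)$ is strictly convex, decreases at $t=0$, and tends to infinity. So it has a unique minimizer $t_w>0$. Let $t_n^w\to t_w$ be the minimizer of $\bar L(\infty,t)$, and put
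\[
m_w=\bar L(\infty,t_n^w),\qquad \tau_w^2=(1+t_w^2)\alpha_w-\int(\E W_1^2)^2\,d\mu(x_1),
\]
with $W_1$ taken at $(\infty,t_w)$.

\begin{theorem}[The error in the transition zone]\label{zone}
Let $(m-m_w)/\sqrt n\to s\in\R$ and $g_0\sim N(0,1)$. Then $\tau_w>0$, $p_{err}\to\bar\Phi(s/\tau_w)$, and
\[
\frac{N(\hat x)}{\sqrt n}\Rightarrow\frac12\max(\tau_wg_0-s,\,0).
\]
If $x$ is binary, then conditionally on $\hat x\ne x$,
\[
\frac{\log n}n\,\|\hat x-x\|^2\to\alpha_w\qquad\text{and}\qquad\frac{\log B(\hat x)}{\log n}\to\frac78\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: variances.} At $(\infty,t_n^w)$, \eqref{ident} gives $\bar S=\bar H=0$ and $\bar D=m_w$. For one coordinate write $e_k=\E W_j^k$. Integration by parts gives $\E D_j=e_2+te_1$, $e_3=2e_1-te_2$ and $e_4=3e_2-te_3$. Hence
\[
\Var(D_j-H_j)=(1+t^2)e_2-te_1-e_2^2,\qquad \Var L_j=\Var(D_j-H_j)+2e_2-te_1 .
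\]
Summing over $j$, we get $\Var(D-H)/n\to\tau_w^2$ and $\Var L/n\to\tau_w^2+2\alpha_w$.

\emph{Step 2: a change of variables.} Let $\ell$ run over the nonzero numbers among the $1-x_j$ (upper sign) and the $x_j$ (lower sign), counted with multiplicity. All of them lie in $[\ell_0,1]$. With $\bar N=\E N(Z)$,
\[
\bar N=\sum\bar\Phi(a\ell\pm t),\qquad\bar Q=\sum a^2\ell^2\,\bar\Phi(a\ell\pm t).
\]
In \eqref{law2} use the variables $u\in\R$ and $\nu>0$ defined by $t=t_n^w+u/\sqrt n$ and $\bar N(a,t)=\nu\sqrt n$. For fixed $(u,\nu)$ we have $a\to\infty$. Mills' ratio gives $-a\partial_a\bar N=(1+O(1/a))\bar Q$. Integrating $a\partial_a\bar L=2\bar Q$ from $a$ to $\infty$ then gives $\bar L(a,t)=\bar L(\infty,t)-(2+o(1))\bar N$. Also $\bar D(a,t)=\bar D(\infty,t)-\bar N$. By \eqref{ident} and Taylor expansion in $t$,
\[
\bar L=m_w-2\nu\sqrt n+o(\sqrt n),\qquad\bar H=(\nu-t_w\alpha_wu)\sqrt n+o(\sqrt n).
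\]
Thus the point $\xi^0$ of Lemma \ref{llt} is given by $\xi_2^0=t_w\alpha_wu-\nu$ and $\xi_1^0-\xi_2^0=s+2\nu$. The covariance of $(D,H)/\sqrt n$ has the same limit as at $a=\infty$. The zeros of $x$ ensure $\Var D\ge cn$. So $\xi$ is nondegenerate, and $\Var(\xi_1-\xi_2)=\tau_w^2>0$. Dropping $S^2$, the weight in \eqref{law2} is at least
\[
\frac{2t}a\,mQ\,da\,dt=(1+o(1))\,2n\,t_w\alpha_w\,\frac Q{\bar Q}\,du\,d\nu .
\]

\emph{Step 3: a lower bound.} Let $Y$ have the components $N(Z)/\bar N-1$, $Q/\bar Q-1$, $L/\bar L-1$ and, for binary $x$, $B(Z)/\bar B-1$. We have $Q_j\le a^2N_j$ and $\bar Q\ge a^2\ell_0^2\bar N$, and for binary $x$ also $\bar B\ge\bar N$. So each summand has variance $O(1/n)$, and the total variance is $O(1/\bar N)$. Lemma \ref{llt} applies with $U=1$ and $\eta=0$.

For binary $x$, the bounds $n\bar\Phi(a+t)\le\nu\sqrt n\le n\bar\Phi(a-t)$ give $a^2\sim\log n$. Hence $\bar B=ne^{-a^2/8+O(a)}=n^{7/8+o(1)}$. Also $\|Z-x\|^2=L/a^2$. Define
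\[
T_n(z)=\Big(\frac{N(z)}{\sqrt n},\ \frac{\log n}n\|z-x\|^2,\ \frac{\log(1+B(z))}{\log n}\Big),
\]
keeping only the first component if $x$ is not binary. When $Y\to0$, $T_n(Z)$ tends to $(\nu,\alpha_w,7/8)$. Let $f\ge0$ be bounded and continuous. Fatou's lemma and integration over $u$ give
\begin{align}
\liminf\E[f(T_n(\hat x));\,\hat x\ne x]
&\ge\int_0^\infty\!\!\int_\R f(\nu,\alpha_w,\tfrac78)\,2t_w\alpha_w\,p_\xi(\xi^0)\,du\,d\nu\nonumber\\
&=\int_0^\infty f(\nu,\alpha_w,\tfrac78)\,\frac2{\tau_w}\,\phi\Big(\frac{s+2\nu}{\tau_w}\Big)\,d\nu .\label{zonelow}
\end{align}

\emph{Step 4: no mass is missing.} Failure means that $\ker A$ contains a nonzero vector of the cone
\[
\mathcal C=\{w:\ \one^Tw\le0,\ \ w_j\ge0\text{ if }x_j=0,\ \ w_j\le0\text{ if }x_j=1\}.
\]
We use two facts about a closed convex cone that is not a subspace. Let $V$ be distributed according to its conic intrinsic volumes. By the Crofton formula and the interlacing inequalities \cite{ALMT}, the probability that a uniform subspace of codimension $m$ meets the cone nontrivially lies between $\Prb(V\ge m+1)$ and $\Prb(V\ge m)$. By \cite{MT}, the squared norm of the projection of $g$ onto the cone has the mixed law $\chi^2_V$.

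For $\mathcal C$, polarity shows that this squared norm is $\min_{t\ge0}L(\infty,t)$. By convexity and the law of large numbers, the minimizer $\hat t$ tends to $t_w$ in probability. Convexity also gives
\[
0\le L(\infty,t_n^w)-L(\infty,\hat t)\le2|S(\infty,t_n^w)|\,|\hat t-t_n^w|=o_P(\sqrt n).
\]
By Step 1, $(\chi_V^2-m_w)/\sqrt n\Rightarrow N(0,\tau_w^2+2\alpha_w)$. Since $\E(\chi^2_V-V)^2\le2n$, we have $V/n\to\alpha_w$ in probability. Given $V$, the variable $(\chi^2_V-V)/\sqrt n$ is then asymptotically $N(0,2\alpha_w)$. Dividing characteristic functions gives $(V-m_w)/\sqrt n\Rightarrow N(0,\tau_w^2)$, as in \cite{GNP}.

Therefore $p_{err}\to\bar\Phi(s/\tau_w)$, which is the right side of \eqref{zonelow} for $f=1$. Applying \eqref{zonelow} also to $\|f\|_\infty-f$ turns the lower bound into a limit. All assertions follow.
\end{proof}

\section{Box $\ell_1$ with noise}\label{secnoisy}

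We turn to \eqref{noisy}, with $\sigma>0$, $\lambda\ge0$ and arbitrary $m,n\ge1$. For $z\in\R^n$ put
\[
r=Az-y,\qquad R=\|r\|,\qquad v=-A^Tr .
\]
A pattern with $|F|\le m$ now determines $z$ through $z_{F^c}=b$ and $v_F=\lambda\one$. By strict convexity all solutions of \eqref{noisy} have the same residual. Let $\hat R$ be its norm.

\begin{theorem}[The noisy solution in terms of patterns]\label{charnoisy}
Almost surely, $\hat R>0$ if and only if some pattern with $|F|\le m$ has $R>0$ and $(z,v)\in\Omega_\lambda(F,b)$. That pattern is then unique, and $z$ is the only solution. If $\lambda>0$, then $\hat R>0$ almost surely.
\end{theorem}

\begin{proof}
The optimality conditions are those defining $\Omega_\lambda(F,b)$, with weak inequalities for $v$, where $F$ is the set of fractional entries. Take an extreme point $z$ of the solution set. If $A_Fh=0$, then $\lambda\one^Th=v_F^Th=0$, so small moves along $\pm h$ preserve optimality. Hence $h=0$, and $z$ is the point determined by a pattern with $|F|\le m$.

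Section \ref{secdet} shows that, for each pattern, $v_{F^c}$ has a density on $\{R>0\}$. So the inequalities are almost surely strict there. Any other solution has the same $v$ and the same residual. It therefore agrees with $z$ off $F$, and then also on $F$. Finally, if $\lambda>0$ and $\hat R=0$, then $v=0$. This forces $z=0$ and $y=0$, which has probability zero.
\end{proof}

\subsection{The residual and the dual vector}

First let $z$ be deterministic. Put $\rho^2=\|w\|^2+\sigma^2$ and $\Sigma=I-ww^T/\rho^2$. Then $r\sim N(0,\rho^2I_m)$, and $A=rw^T/\rho^2+G\Sigma^{1/2}$ with $G$ standard normal and independent of $r$. Given $r$, the vector $v$ is $N(-R^2w/\rho^2,R^2\Sigma)$. We have $\det\Sigma=\sigma^2/\rho^2$ and $\Sigma^{-1}=I+ww^T/\sigma^2$. So $(R,v)$ has the density
\begin{equation}\label{rv}
p_z(R,v)=\frac{R^{m-n-1}}{2^{m/2-1}\Gamma(\frac m2)(2\pi)^{n/2}\sigma\rho^{m-1}}
\exp\Big\{-\frac{\|v\|^2}{2R^2}-\frac{(w^Tv+R^2)^2}{2\sigma^2R^2}\Big\}.
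\end{equation}

\subsection{The determinant}\label{secdet}

Let $d=|F|\le m$ and $\rho_0^2=\|w_{F^c}\|^2+\sigma^2$. Split the columns of $A_F$ along $r$ and its orthogonal complement. Given $(r,v)$, the matrix $A_F^TA_F$ is then $v_Fv_F^T/R^2$ plus a Wishart matrix with $m-1$ degrees of freedom and covariance $\Sigma_{FF}$.

For a standard $d\times d$ Wishart matrix $M$ with $m-1$ degrees of freedom, $\E\det M=(m-1)\cdots(m-d)$. Rotating a vector $h$ onto the first axis and expanding gives
\[
\E\det(M+hh^T)=\frac{(m-1)!}{(m-d)!}\,(m-d+\|h\|^2).
\]
Since $\det\Sigma_{FF}=\rho_0^2/\rho^2$ and $\Sigma_{FF}^{-1}=I+w_Fw_F^T/\rho_0^2$, we obtain
\begin{equation}\label{det}
\Lambda_z(R,v):=\E[\det A_F^TA_F\mid R,v]=\frac{(m-1)!}{(m-d)!\,\rho^2}\Big[(m-d)\rho_0^2+\frac{\rho_0^2\|v_F\|^2+(w_F^Tv_F)^2}{R^2}\Big].
\end{equation}

Now fix $z_{F^c}=b$. The map $z_F\mapsto v_F$ is almost surely an affine bijection, with Jacobian $\det A_F^TA_F$ in absolute value. Let $(z^h,R^h,v^h)$ be the point at which $v_F=h$. Let $f_1$ and $f_2$ be continuous and compactly supported, with $f_2$ supported in $\{R>0\}$. A change of variables and Fubini's theorem give
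\[
\int f_1(h)\,\E f_2(z_F^h,R^h,v^h_{F^c})\,dh=\int f_1(v_F)\,f_2(z_F,R,v_{F^c})\,p_z(R,v)\,\Lambda_z(R,v)\,dz_F\,dR\,dv .
\]
So for almost every $h$, the expectation on the left equals the integral of $f_2\,p_z\Lambda_z$ over $(z_F,R,v_{F^c})$ at $v_F=h$. Both are continuous in $h$, so they agree at $h=\lambda\one$. Thus, on $\{R>0\}$, the triple $(z_F,R,v_{F^c})$ of the pattern has the density $p_z\Lambda_z$ with $v_F=\lambda\one$.

\subsection{Gaussian coordinates}

Apply \eqref{gamma} to the factor $\rho^{-(m+1)}$ of $p_z\Lambda_z$. Put $t=\lambda/R$, $\kappa=aR$ and $g=aw+v/R$. As before, $\Omega_\lambda(F,b)$ is mapped onto the cell of the pattern, where $Z=z$ and $H=aw^Tv/R$. We have $a^mR^{m-n}dz_F\,dv_{F^c}=\kappa^{m-d}dg$ and
\[
a^2\rho^2+\frac{\|v\|^2}{R^2}+\frac{(w^Tv+R^2)^2}{\sigma^2R^2}=\|g\|^2+2\kappa+\frac{(H+\kappa-a^2\sigma^2)^2}{a^2\sigma^2}.
\]
The bracket in \eqref{det} equals $K/a^2$, where
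\[
K=(m-D+t^2D)(Q+a^2\sigma^2)+t^2S^2 .
\]
The constants combine by the duplication formula $\Gamma(\frac m2)\Gamma(\frac{m+1}2)=2^{1-m}\sqrt\pi\,(m-1)!$. Summing over patterns with Theorem \ref{charnoisy}, we have proved the following.

\begin{theorem}[Exact law of the noisy solution]\label{exactnoisy}
Let $m,n\ge1$, $x\in[0,1]^n$, $\sigma>0$ and $\lambda\ge0$. For every measurable $f\ge0$,
\begin{equation}\label{law3}
\E[f(\hat x,\hat R);\,\hat R>0]=\int_0^\infty\!\!\int_0^\infty\E\bigg[f(Z,R)\;2K\;\frac{e^{-\kappa}\kappa^{m-D}}{(m-D)!}\;\frac1{a\sigma}\,\phi\Big(\frac{H+\kappa-a^2\sigma^2}{a\sigma}\Big)\bigg]\frac{da}a\,\frac{dR}R ,
\end{equation}
where $t=\lambda/R$, $\kappa=aR$, and the integrand is zero when $D>m$.
\end{theorem}

The computation uses only that $v_F$ is constant on each pattern. For the ordinary LASSO with $\lambda>0$ the patterns are signed supports, and $v_F=\lambda\,\mathrm{sign}(z_F)$. Then \eqref{law3} holds with $Z_j$ the soft threshold of $x_j+g_j/a$ at level $t/a$, $D_j=\ind{Z_j\ne0}$ and $S_j=\mathrm{sign}(Z_j)W_j$.

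\subsection{Asymptotics}

Keep the assumptions made at the start of Section \ref{secasym}. Let $\sigma^2=n\sigma_0^2$ and $\lambda=n\lambda_0$, with $\sigma_0>0$ and $\lambda_0\ge0$ fixed, and write $R=nR_0$. Let $P$ be Poisson with mean $\kappa$ and $g_0$ standard normal, independent of each other and of $g$. Put
\[
D'=D+P,\qquad H'=H+\kappa-a^2\sigma^2+a\sigma g_0 .
\]
The Poisson and normal factors in \eqref{law3} form the conditional expectation of $\ind{D'=m}\delta(H')$ given $g$. With $t=\lambda_0/R_0$, the analogue of \eqref{se} is
\begin{equation}\label{se2}
\av{D'}=\av D+aR_0=\alpha,\qquad\av{H'}=\av H+aR_0-a^2\sigma_0^2=0 .
\end{equation}

\begin{theorem}[Fluctuations and independence with noise]\label{noisyclt}
Suppose that $\lambda_0>0$, or that $\lambda_0=0$, $x$ is binary and $\alpha\ge1/2$. Then \eqref{se2} has a solution $(a,R_0)\in(0,\infty)^2$, which is a limit of solutions of $\E D'=m$, $\E H'=0$. Let $Z^*$ be the vector $Z$ at the latter. Then $\Prb(\hat R>0)\to1$, and both parts of Theorem \ref{below} hold for \eqref{noisy}, with $\nabla\av\varphi=\gamma_1\nabla\av{D'}+\gamma_2\nabla\av{H'}$ in the variables $(a,R_0)$ and
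\[
\tau^2=\int\Var\big(\varphi(x_1,Z_1)-\gamma_1D_1-\gamma_2H_1\big)\,d\mu(x_1)+\gamma_1^2\,aR_0+\gamma_2^2\,a^2\sigma_0^2 .
\]
\end{theorem}

\begin{proof}
The difference of the two equations is $\av L+a^2\sigma_0^2=\alpha$. It defines a continuous curve $a(t)$, bounded away from $0$ and $\infty$ because $0\le\av L\le a^2$. If $\lambda_0>0$, then $\av D+a\lambda_0/t$ passes from $\infty$ to $0$ along this curve, so it takes the value $\alpha$. If $\lambda_0=0$ and $x$ is binary, then $t=0$ and $\av D=\Phi(a)-\frac12<\alpha$, and we take $R_0=(\alpha-\av D)/a$.

Use the coordinates $(\log a,\log R_0)$, and put $q=\av Q+a^2\sigma_0^2$. By \eqref{ident}, at the solution
\[
\nabla(\av{D'}-\av{H'})=\big(2q,\ 2t\av S\big),\qquad
\nabla\av{H'}=\big(-t\av S-q,\ \ aR_0+t^2\av D-t\av S\big).
\]
The Jacobian determinant of $(\av{D'},\av{H'})$ is therefore $2\big((aR_0+t^2\av D)q+t^2\av S^2\big)>0$. This gives the solutions for finite $n$. It is also the limit of the weight $2K/n^2$, as in \eqref{jac}.

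Lemma \ref{llt} holds for $(D',H')$, even when $t=0$. Indeed, $P$ and $g_0$ alone bound the Fourier integrand by $e^{-\kappa(1-\cos\omega_1)-a^2\sigma^2\omega_2^2/2}\le e^{-cn\|\omega\|^2}$. This justifies both the inversion and the dominated convergence.

The weight $K$ is nonnegative when $D\le m$. So the proof of \eqref{fatou} applies to \eqref{law3}, once $(D-\bar D)/n$ is added to $Y$ and $\{\hat x\ne x\}$ is replaced by $\{\hat R>0\}$. The conclusions follow from \eqref{fatou} as before. The last two terms of $\tau^2$ are the variances contributed by $P$ and $g_0$.
\end{proof}

For the box relaxation detector ($\lambda_0=0$) and the number of wrong bits, $a$ solves $\E\min(\max(g_0,0),a)^2+a^2\sigma_0^2=\alpha$. The error rate tends to $\bar\Phi(a/2)$, which is the law of large numbers of \cite{TXH}. Theorem \ref{noisyclt} adds its Gaussian fluctuations, with
\[
\gamma_2=-\gamma_1=\frac{\phi(a/2)}{4a(\bar\Phi(a)+\sigma_0^2)} .
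\]

\section{Conclusion}

The exact finite dimensional analysis of the binary and box $\ell_1$ extends from the failure probability to the full law of the solution, and from exact to noisy equations. The scalar denoising model of the asymptotic theory is present in every dimension. Its two parameters are integrated out, and its two fixed point equations appear as exact constraints. Local limit arguments then describe the solution below and inside the transition zone. The proofs rely on rotational invariance, and the limit theorems come without rates. We leave rates and other matrix ensembles open.

\end{document}
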